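# On Non-Submodular Multiset Selection with Linearly Many Evaluations: The Exact Ratio for Large Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a monotone function $f$ over multisets of size at most $k$ drawn from $n$ items. Qian et al. (2018) obtained the ratio $\max\{1-e^{-\beta_f},(\alpha_f/2)(1-e^{-\alpha_f})\}$, where $\alpha_f\ge\beta_f$ are the submodularity and DR-submodularity ratios, with a number of evaluations linear in $n$ and polynomial in $k$. We determine the best ratio in this regime for objectives with $\alpha_f\ge\alpha$, for every fixed $\alpha\in(0,1)$ and all sufficiently large $k$. It equals
$$\rho_k(\alpha)=1-\Big(\frac{k-1}{k-1+\alpha}\Big)^k>1-e^{-\alpha}.$$
Our algorithm is randomized, needs no assumption on $\beta_f$, and exceeds $1-e^{-\alpha}$ for small budgets too. The degree of the polynomial in $k$ depends on $\alpha$. For fixed $k$, any constant improvement on $\rho_k(\alpha)$ requires $\Omega(n^2)$ evaluations.

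## Introduction

In multiset selection, a budget $k$ is divided among $n$ items so as to maximize a monotone objective. Budget allocation (Alon, Gamzu, and Tennenholtz 2012) is a typical example. An item may be worthless until it has received many units, so the problem contains subset selection under a knapsack constraint with integer costs.

For submodular objectives, partial enumeration gives the ratio $1-1/e$ for knapsacks (Sviridenko 2004) and for multisets (Soma et al. 2014). For knapsacks, Jiang et al. (2026) reduced the number of evaluations to $O(n^2)$, and Ene and Nguyen (2019) obtained $1-1/e-\varepsilon$ with nearly linearly many evaluations for fixed $\varepsilon$.

Less is known without submodularity. Qian et al. (2018) introduced the ratios $\alpha_f$ and $\beta_f$. They proved that their algorithm POMS reaches
$$\max\{1-e^{-\beta_f},(\alpha_f/2)(1-e^{-\alpha_f})\}\tag{1}$$
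in $O(c_{\max}k^2n)$ expected iterations, where $c_{\max}$ is the largest allowed multiplicity. Kuhnle et al. (2018) obtained $1-e^{-\beta_f\gamma}-\varepsilon$ with $O(n\log^2k)$ evaluations for fixed $\varepsilon$, where $\gamma\le1$ is another submodularity parameter. This bound is vacuous when $\beta_f=0$. Nong et al. (2021) analyzed greedy algorithms for set functions in terms of $\alpha_f$, including under a knapsack constraint.

We ask for the best ratio that can replace Eq. (1) when the number of evaluations stays linear in $n$ and polynomial in $k$. We propose a Tabular Algorithm for Multiset Selection, called TAMS. Fix $\eta>0$, and suppose that $\alpha_f\ge\alpha$ for some $\alpha\in[\eta,1-\eta]$. Our results are the following.

- TAMS is given $\eta$ but not $\alpha$, and uses $nk^{O_\eta(1)}$ evaluations. With probability at least $3/4$, its ratio is strictly above $1-e^{-\alpha}$ for every $k\ge2$, and at least $\rho_k(\alpha)$ for $k\ge k_0(\eta)$ (**Theorem 1**).
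- For fixed $k$, no algorithm with $o(n^2)$ evaluations improves on $\rho_k(\alpha)$ by a constant, even if $\beta_f\ge\alpha$ (**Theorem 2**).

The difficulty is that losing the value of a single unit can already destroy the guarantee. Enumerating items of an optimal solution costs extra factors of $n$, and enumerating its multiplicities costs $e^{\Theta(\sqrt k)}$. Instead we guess a constant number of statistics of the multiplicities, learn the rest fractionally, and round at the cost of a small fraction of one item's value (**Lemmas 2 and 3**). If all values are small, a second procedure fills the budget exactly (**Lemma 4**).

Several ingredients come from earlier work. Tables indexed by random arrival times are due to Streeter, Golovin, and Krause (2009). Cutting a sorted fractional solution into unit pieces is due to Shmoys and Tardos (1993). The learning step is projected gradient ascent (Zinkevich 2003). Combining constantly many random choices with a deterministic greedy solution follows Ene and Nguyen (2019). Theorem 2 adapts the construction of Nemhauser and Wolsey (1978).

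We next define the problem, then describe the algorithm and analyze it.

## Preliminaries

**The General Problem.** A multiset is a vector $\boldsymbol x\in\mathbb Z_+^n$, and its size is $|\boldsymbol x|=\sum_ix_i$. We write $\boldsymbol\chi_i$ for the $i$-th unit vector, $\vee$ for the coordinate-wise maximum (the *join*), and $[n]$ for $\{1,\dots,n\}$.

**Definition 1** (Multiset Selection). *Given a monotone $f:\mathbb Z_+^n\to\mathbb R_+$ with $f(\mathbf 0)=0$, a vector $\boldsymbol c$ and a budget $k$, maximize $f(\boldsymbol x)$ subject to $\boldsymbol x\le\boldsymbol c$ and $|\boldsymbol x|\le k$.*

The optimal value is $OPT$. We count evaluations of $f$, which may be made at infeasible points. We assume $k\ge2$, $|\boldsymbol c|>k$ and $OPT>0$, since the problem is otherwise trivial.

**Definition 2** (Submodularity Ratios (Qian et al. 2018)). *The ratio $\alpha_f$ is the largest $a\in[0,1]$ such that*
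$$f(\boldsymbol x+\boldsymbol\chi_i)-f(\boldsymbol x)\ge a\,(f(\boldsymbol y+\boldsymbol\chi_i)-f(\boldsymbol y))$$
*whenever $\boldsymbol x\le\boldsymbol y$ and $x_i=y_i$. The ratio $\beta_f$ is defined in the same way without the condition $x_i=y_i$.*

Since $-\ln(1-\rho_k(\alpha))=k\ln(1+\frac{\alpha}{k-1})$, we have
$$0<\rho_k(\alpha)-(1-e^{-\alpha})\le\frac2k,\qquad-\ln(1-\rho_k(\alpha))=\alpha+\frac{\alpha-\alpha^2/2}{k}+O(k^{-2}).\tag{2}$$

**Blocks.** A *block* is a vector $j\boldsymbol\chi_i$ with $0\le j\le\min\{c_i,k\}$, so there are at most $nk+1$ blocks. The *gain* of a block $\boldsymbol b$ at $\boldsymbol x$ is $f(\boldsymbol b\mid\boldsymbol x)=f(\boldsymbol x\vee\boldsymbol b)-f(\boldsymbol x)$. A join of blocks is feasible if their sizes sum to at most $k$.

**Sampling.** We use two known results.

- If $X$ is a sum of independent variables whose ranges have lengths $r_j$, then $\Pr[X\ge\mathbb EX+s]\le\exp(-2s^2/\sum_jr_j^2)$ for $s>0$ (Hoeffding 1963).
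- Given $N$ distributions on $[0,1]$, median elimination uses $O(N\tau^{-2}\log(1/\phi))$ samples. With probability at least $1-\phi$, it returns a distribution whose mean is within $\tau$ of the largest mean (Even-Dar, Mannor, and Mansour 2006).

**Constants.** By decreasing $\eta$, we may assume that $1/\eta\ge2$ is an integer. Let
$$\delta=\frac{\eta^3}{1024},\qquad p=\frac{\eta^2}{8},\qquad K=\Big\lceil\frac{4\ln(1/\delta)}{\delta^2}\Big\rceil,$$
$$H=\frac{16}{\delta},\qquad M=H!,\qquad\epsilon=\frac{\eta\delta}{80MH},\qquad L=\frac{6M}{\epsilon}.$$
In the description and analysis of TAMS, hidden constants depend only on $\eta$.

## The Proposed Approach

TAMS combines the greedy algorithm with two procedures, Table and Fit.

**The Table Procedure.** A *sketch* consists of a size $u\in[k]$, a power of two $W\le2k$, and a nonnegative integer $m_h$ for each *cell* $[hW,(h+1)W)$, $h\ge0$. We require that $\sum_hm_h<k$ and that at most $2K$ cells are *occupied*, meaning $m_h>0$. There are $k^{O(1)}$ sketches.

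Given a sketch, let $m=1+\sum_hm_h$. Let $\mathcal P$ be the polytope of nonnegative vectors $\nu=(\nu_0,\dots,\nu_u)$ that have total mass $m_h$ in each cell $h$ and satisfy $\sum_ww\nu_w\le k-u$.

**Definition 3** (Random Capacities). *Let $\nu\in\mathcal P$. In each cell $h$, cut the mass of $\nu$, in increasing order of $w$, into $m_h$ pieces of mass one. Draw one size from each piece independently. If $W>1$, then in each occupied cell $h\ge1$, independently with probability $\delta$, subtract $W$ from the first draw. Call the resulting numbers $\kappa_2,\dots,\kappa_m$.*

The procedure has $m$ *slots*. Slot 1 has capacity $u$, and slot $j\ge2$ has capacity $\kappa_j$. Each slot has an *arrival time* $\xi_j$, independent of all other variables. Let $T=k^2/\delta$. For $j\ge2$, $\xi_j$ is uniform on $[T]$. The time $\xi_1$ is $0$ with probability $p$ and is otherwise uniform on $[T]$.

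A table lists blocks $\boldsymbol b_t$ of size at most $u$ and blocks $\boldsymbol b_t(w)$ of size at most $w$. Slot 1 holds $\boldsymbol b_{\xi_1}$, and slot $j\ge2$ holds $\boldsymbol b_{\xi_j}(\kappa_j)$. Let $\boldsymbol y_t$ be the join of the blocks in the slots with $\xi_j\le t$. Let $\boldsymbol y_t^{-j}$ be the same join with slot $j$ omitted. The *output* of the table is $\boldsymbol y_T$ if $\sum_{j\ge2}\kappa_j\le k-u$, and $\boldsymbol y_T^{-1}$ otherwise.

The table is filled in order of time, using
$$d_t^1(\boldsymbol b)=\mathbb E f(\boldsymbol b\mid\boldsymbol y_{t-1}^{-1}),\qquad d_t(\boldsymbol b)=\mathbb E\min_{j\in[m]}f(\boldsymbol b\mid\boldsymbol y_{t-1}^{-j}),\qquad D_t(w)=\max_{|\boldsymbol b|\le w}d_t(\boldsymbol b).$$
These expectations are over capacities and arrival times, with the earlier entries fixed.

**Algorithm 1** Table

**Input:** a number $\alpha$ and a sketch

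1. Let $\boldsymbol b_0$ be a most valuable block of size at most $u$, and let $v=f(\boldsymbol b_0)/\eta$. Stop if $v=0$ or $\mathcal P=\emptyset$. Choose any $\nu\in\mathcal P$.
2. Repeat the following round $2k^3/\delta^2+1$ times.
   - For $t=1,\dots,T$, choose $\boldsymbol b_t$ to maximize $d_t^1$ and each $\boldsymbol b_t(w)$, $0\le w\le u$, to maximize $d_t$, subject to their size limits. Compute estimates $\hat D_t(w)\in[0,v]$ of $D_t(w)$, with $\hat D_t(0)=0$. Each maximization and estimate may have additive error $\delta v/k$.
   - Record $k/\delta$ independent samples of the output.
   - Let $\bar D=\frac1T\sum_{t=1}^T(1-\alpha/T)^{T-t}\hat D_t$. Replace $\nu$ by the Euclidean projection of $\nu+\frac{\delta}{kv}\bar D$ onto $\mathcal P$.

If $\alpha_f\ge\eta$, all sampled gains lie in $[0,v]$ by Lemma 1 below. We use median elimination for the maximizations and sample averages for the estimates. With $nk^{O(1)}$ evaluations, all the error bounds in one call then hold simultaneously with probability at least $7/8$.

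**The Fit Procedure.** This procedure has constantly many *reserve slots*, whose capacities are fixed and sum to $k-B$ for some $B\ge1$. Slot $j$ has an independent arrival time $\xi_j$, uniform on $[B]$, and holds entry $(j,\xi_j)$ of a table with $B$ columns. Unfilled entries count as $\mathbf 0$. The remaining budget $B$ is spent on deterministic blocks, and a counter $t$ records how much has been spent. Let $\boldsymbol y$ be the current join of all these blocks, and let $\boldsymbol y^{-j}$ omit slot $j$. Expectations have $k^{O(1)}$ terms and are computed exactly.

A *$w$-move* adds a block of size at most $w$ that maximizes $\mathbb Ef(\boldsymbol b\mid\boldsymbol y)$, and increases $t$ by $w$. A *$w$-bundle* consists of $M/w$ consecutive $w$-moves.

**Algorithm 2** Fit

**Input:** at most $H(L+1)$ reserve capacities, a nonempty set $S\subseteq[H]$, and a list of fewer than $M$ elements of $S$

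Start with $t=0$. Before each move of Stages 1 and 2 and each iteration of Stage 3, fill the unfilled entries in columns up to $\min\{B,t+M\}$, one at a time. An entry of slot $j$ maximizes $\mathbb Ef(\boldsymbol b\mid\boldsymbol y^{-j})$ among the blocks that fit its capacity.

- **Stage 1.** While $t<(1-\epsilon)B$, make the $w$-move, $w\in S$, whose expected gain divided by $w$ is largest.
- **Stage 2.** Make a $w$-move for each $w$ in the input list.
- **Stage 3.** While $t+M\le B$, try the $w$-bundle for every $w\in S$ from the current state, and keep the best one.

Finally, record all feasible outcomes of $\boldsymbol y$.

**Algorithm 3** TAMS

1. Starting from $\mathbf 0$, join a block of size at most one with the largest gain, $k$ times. Record the result.
2. Run Table for every sketch and every $\alpha\in[\eta,1-\eta]$ of the form $\eta+j\delta/k$, $j\in\mathbb Z_+$.
3. Run Fit on every possible input.
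4. Return the best recorded solution.

There are $k^{O(1)}$ calls, so TAMS uses $nk^{O(1)}$ evaluations.

## Theoretical Analysis

Until the end of the proof of Theorem 1, we assume $\eta\le\alpha\le1-\eta$ and $\alpha\le\alpha_f$. We scale $f$ so that $OPT=1$.

### Submodularity Ratio and Blocks

By monotonicity, there is an optimal solution of size exactly $k$. Write it as the join of nonzero blocks $\boldsymbol o_1,\dots,\boldsymbol o_m$ on distinct items, with sizes $w_1,\dots,w_m$. We will choose their order as needed. Define
$$\sigma_i(\boldsymbol y)=\alpha\,f(\boldsymbol o_i\mid\boldsymbol y\vee\boldsymbol o_1\vee\dots\vee\boldsymbol o_{i-1}).$$

**Lemma 1.** *Let $\boldsymbol x\le\boldsymbol y$. Every block $\boldsymbol b$ satisfies $f(\boldsymbol b\mid\boldsymbol x)\ge\alpha f(\boldsymbol b\mid\boldsymbol y)$. Moreover,*
$$\sum_i\sigma_i(\boldsymbol y)\ge\alpha(1-f(\boldsymbol y)),\qquad\sigma_i(\boldsymbol y)\le f(\boldsymbol o_i\mid\boldsymbol x),\qquad\sigma_1(\boldsymbol y)=\alpha f(\boldsymbol o_1\mid\boldsymbol y).\tag{3}$$

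*Proof.* Let $\boldsymbol b=j\boldsymbol\chi_i$. If $j\le y_i$, then $f(\boldsymbol b\mid\boldsymbol y)=0$. Otherwise let $\boldsymbol x'=\boldsymbol x\vee y_i\boldsymbol\chi_i$. Monotonicity and $j-y_i$ applications of Definition 2 give
$$f(\boldsymbol b\mid\boldsymbol x)\ge f(\boldsymbol x'+(j-y_i)\boldsymbol\chi_i)-f(\boldsymbol x')\ge\alpha f(\boldsymbol b\mid\boldsymbol y).$$
This also proves the second relation in Eq. (3). The first follows by telescoping and monotonicity, and the third is the definition. □

The factor $\alpha<1$ in the third relation provides the surplus that pays for rounding.

Let $u=\max_iw_i$ and $v=\max\{f(\boldsymbol b):|\boldsymbol b|\le u\}/\eta$. By Lemma 1, every gain of a block of size at most $u$ is at most $v$. Also $\sigma_i(\boldsymbol y)\le\eta v$ for every $\boldsymbol y$. Summing this at $\boldsymbol y=\mathbf 0$ gives
$$v\ge1/m\ge1/k.\tag{4}$$

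### Approximation Guarantee

For Lemmas 2 and 3, order the optimal blocks so that $w_1=u$. Let $W$ be the smallest power of two for which $w_2,\dots,w_m$ meet at most $2K$ cells, and let $m_h$ be the number of them in cell $h$. We call this the *true sketch*. Its polytope contains the vector $\nu^*$ given by $\nu^*_w=|\{i\ge2:w_i=w\}|$.

**Lemma 2.** *For every sketch and every $\nu\in\mathcal P$, we always have $\sum_{j\ge2}\kappa_j\le k$, so the output of the table is feasible. For the true sketch, $\Pr[\sum_{j\ge2}\kappa_j>k-u]\le\delta$, and every nondecreasing $D:\{0,\dots,u\}\to[0,v]$ satisfies*
$$\mathbb E\sum_{j\ge2}D(\kappa_j)\ge\langle D,\nu\rangle-2\delta v.$$

*Proof.* The pieces span subintervals of $[0,u]$ with disjoint interiors. Before the subtractions, the sum of the draws therefore exceeds its mean by at most $u$. The mean is at most $k-u$, which proves the first claim.

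If $W=1$, the capacities are deterministic and the other claims are immediate. Let $W>1$. By the minimality of $W$, more than $K$ cells are occupied, so at least $K$ occupied cells have $h\ge1$. Hence
$$\mathbb E\sum_{j\ge2}\kappa_j\le k-u-\delta KW.$$
The ranges of the capacities coming from one cell have total length at most $2W$. The squared lengths of all the ranges thus sum to at most $8KW^2$. Hoeffding's inequality bounds the probability of exceeding $k-u$ by $e^{-\delta^2K/4}\le\delta$.

Without the subtractions, the expected sum of the values of $D$ is $\langle D,\nu\rangle$. Put $D(w)=D(u)$ for $w>u$. A subtraction in cell $h$ loses at most $D((h+1)W)-D((h-1)W)$. These differences sum to at most $2v$, and each subtraction has probability $\delta$. □

**Lemma 3.** *Given $\alpha$ and the true sketch, Table records a solution of value at least $1-e^{-\alpha}+4\delta v$ with probability at least $3/4$.*

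*Proof.* Assume that all the error bounds in Algorithm 1 hold.

**[Part I]** We first analyze one round. Let $F_t=\mathbb Ef(\boldsymbol y_t)$. If slot $j$ is the only slot arriving at time $t$, then $f$ increases by the gain of its block at $\boldsymbol y_{t-1}^{-j}$. Slot $j$ is independent of the other slots, and another slot arrives at time $t$ with probability at most $k/T$. As gains lie in $[0,v]$,
$$T(F_t-F_{t-1})\ge(1-p)\,d_t^1(\boldsymbol b_t)+\sum_{j\ge2}\mathbb E\,d_t(\boldsymbol b_t(\kappa_j))-k^2v/T.$$
The last term is $\delta v$. The approximate maximizations lose at most $\delta v$ in total. Applying Lemma 2 to $D_t$, we get
$$T(F_t-F_{t-1})\ge(1-p)\,d_t^1(\boldsymbol o_1)+\langle D_t,\nu\rangle-4\delta v.\tag{5}$$

By Eq. (3), $D_t(w_i)\ge\mathbb E\sigma_i(\boldsymbol y_{t-1})$. Since $\|\nu-\nu^*\|_1\le2k$,
$$\langle D_t,\nu\rangle\ge\sum_{i\ge2}\mathbb E\sigma_i(\boldsymbol y_{t-1})+\langle\hat D_t,\nu-\nu^*\rangle-2\delta v.\tag{6}$$

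For slot 1, let $\pi_t=\Pr[\xi_1\ge t]\ge(T-t+1)/(2T)$. We always have $\sigma_1(\boldsymbol y_{t-1})\le f(\boldsymbol o_1\mid\boldsymbol y_{t-1}^{-1})$. When $\xi_1\ge t$, the two vectors coincide, and Eq. (3) improves this bound by the factor $\alpha\le1-\eta$. As $\xi_1$ is independent of $\boldsymbol y_{t-1}^{-1}$, it follows that $\mathbb E\sigma_1(\boldsymbol y_{t-1})\le(1-\eta\pi_t)\,d_t^1(\boldsymbol o_1)$. Therefore
$$(1-p)\,d_t^1(\boldsymbol o_1)\ge\mathbb E\sigma_1(\boldsymbol y_{t-1})-v(p-\eta\pi_t)^+,\tag{7}$$
where $(\cdot)^+$ is the positive part. Combining Eqs. (3) and (5)–(7) gives
$$T(F_t-F_{t-1})\ge\alpha(1-F_{t-1})+\langle\hat D_t,\nu-\nu^*\rangle-v(p-\eta\pi_t)^+-6\delta v.$$

We have $F_0=p\eta v$ and $1/4\le(1-\alpha/T)^T\le e^{-\alpha}$. Furthermore,
$$\frac1T\sum_{t=1}^T(p-\eta\pi_t)^+\le\int_0^\infty(p-\eta z/2)^+\,dz=p^2/\eta.$$
Unrolling the recurrence now yields
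$$F_T\ge1-e^{-\alpha}+\Big(\frac{p\eta}{4}-\frac{p^2}{\eta}-6\delta\Big)v+\langle\bar D,\nu-\nu^*\rangle.$$
The coefficient of $v$ is $10\delta$. The output omits slot 1 with probability at most $\delta$, and this costs at most $v$. Its expected value is thus at least
$$1-e^{-\alpha}+9\delta v+\langle\bar D,\nu-\nu^*\rangle.\tag{8}$$

**[Part II]** We next show that some round has $\langle\bar D,\nu-\nu^*\rangle\ge-\delta v$. Note that $\|\bar D\|_2^2\le kv^2$, and that projection onto $\mathcal P$ does not increase the distance to $\nu^*$. A round that violates the inequality therefore decreases $\|\nu-\nu^*\|_2^2$ by at least $2\delta^2/k-\delta^2/k=\delta^2/k$. This squared distance is initially at most $2k^2$, so not all rounds can violate it.

In a round that satisfies the inequality, Eq. (8) is at least $1-e^{-\alpha}+8\delta v$. Outputs are feasible and so have value at most 1. One sample therefore reaches $1-e^{-\alpha}+4\delta v$ with probability at least $4\delta v\ge4\delta/k$. All $k/\delta$ samples fail with probability at most $e^{-4}<1/8$. The error bounds fail with probability at most $1/8$, and the lemma follows. □

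Lemma 3 suffices when $v$ is a large multiple of $1/k$. The next lemma treats the opposite case.

**Lemma 4.** *If $k\ge k_0(\eta)$, $u\ge2$ and $v<1/(\delta k)$, then some call of Fit records a solution of value at least $\rho_k(\alpha)$.*

*Proof.* Throughout, $k$ is sufficiently large in terms of $\eta$.

**[Part I]** We choose the input. Call an optimal block *small* if its size is at most $H$, and *large* otherwise. Call a size in $[H]$ *frequent* if at least $L$ optimal blocks have it. By Eq. (4), $m>\delta k$, while at most $k/H=\delta k/16$ blocks are large. So frequent sizes exist. Let $g$ be their greatest common divisor.

Among any $g$ integers, some nonempty subcollection has a sum divisible by $g$. We can therefore set aside fewer than $g$ large blocks so that the total size of the remaining large blocks is divisible by $g$. We also set aside every small block whose size is not divisible by $g$. Such sizes are not frequent, so the set $R$ of blocks set aside has $|R|\le H(L+1)$. We use their sizes as the reserve capacities.

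Call the other optimal blocks the *bulk*. Their total size is $B$, which is divisible by $g$ and satisfies $m-|R|\le B\le k$. Thus $B=\Theta(k)$. Let $S$ be the set of sizes of the small bulk blocks. It contains all frequent sizes.

Order the optimal blocks so that $\boldsymbol o_1$ is a largest bulk block. Then $w_1\ge2$. Indeed, if $g=1$, then $R$ is empty and $w_1=u$, and if $g\ge2$, then every frequent size is at least 2.

After Stage 1, $B-t$ is divisible by $g$. The frequent sizes generate the subgroup of $\mathbb Z/M\mathbb Z$ consisting of the multiples of $g$. Hence some list of fewer than $M$ frequent sizes sums to $B-t$ modulo $M$. We use this list in Stage 2. Stage 3 then ends at $t=B$ and spends between $\epsilon B/2$ and $\epsilon B$ units. All outcomes of the final $\boldsymbol y$ are feasible.

**[Part II]** We set up the accounting. Adding a block or filling an entry increases $\mathbb Ef(\boldsymbol y)$ by a nonnegative amount. Let $Q$ be 1 minus the total increase due to the added blocks and to the entries in columns up to $t$. Between steps, at most $M|R|$ filled entries lie beyond column $t$, and each contributed at most $v/B$. Thus
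$$1-\mathbb Ef(\boldsymbol y)\ge Q-O(k^{-2}),\tag{9}$$
and $Q=1-\mathbb Ef(\boldsymbol y)$ at the end.

Suppose for a contradiction that the final $Q$ exceeds $1-\rho_k(\alpha)$. Since $Q$ never increases, we then have $1/4\le Q\le1$ and $Q\ge e^{-\alpha}-2/k$ throughout. Let $\mu_0=\alpha e^{-\alpha}/B$. We will use two facts.

(a) Filling an entry of slot $j$ with $\boldsymbol b$ contributes $\mathbb Ef(\boldsymbol b\mid\boldsymbol y^{-j})/B$, and the corresponding block of $R$ is a candidate for $\boldsymbol b$. By Eq. (3), every filled column has therefore contributed at least $\frac1B\sum_{\boldsymbol o_i\in R}\mathbb E\sigma_i(\boldsymbol y')$, for any random vector $\boldsymbol y'$ that dominates the current $\boldsymbol y$ in every outcome.

(b) If $\mu\ge\mu_0-O(k^{-2})$, then $\mu\ge\eta/(8k)$. Every large block then satisfies $\sigma_i\le\eta v\le\mu H/2\le\mu w_i/2$.

**[Part III]** We bound the increase of $-\ln Q$ in each stage.

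*Stage 1.* Before a move, let
$$z=\frac{\alpha}{B-\frac32(1-\alpha)},\qquad s=\sum_{\boldsymbol o_i\in R}\mathbb E\sigma_i(\boldsymbol y)=O(1/k),\qquad\mu=zQ-\frac sB.$$
Then $\mu\ge\mu_0-O(k^{-2})$. We claim that the chosen $w$-move gains at least $\mu w$.

Otherwise, every small bulk block has $\mathbb Ef(\boldsymbol o_i\mid\boldsymbol y)<\mu w_i$. By Eq. (3) and fact (b), $\mathbb E\sigma_i(\boldsymbol y)\le\mu w_i$ for all bulk blocks. For $\boldsymbol o_1$, the bound improves to $\alpha\mu w_1$ if it is small, and to $\mu w_1/2$ if it is large. Either improvement saves at least $2(1-\alpha)\mu$. Hence
$$\sum_i\mathbb E\sigma_i(\boldsymbol y)\le s+\mu\,(B-2(1-\alpha))=\alpha Q-\tfrac12(1-\alpha)zQ+O(k^{-2}).$$
Since $(1-\alpha)zQ=\Omega(1/k)$, this contradicts Eqs. (3) and (9), and the claim holds.

By fact (a), the $w$ columns passed by the counter contribute at least $ws/B$. The move thus multiplies $Q$ by at most $1-wz\le(1-z)^w$. Per unit of budget, $-\ln Q$ increases by at least
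$$z+\frac{z^2}{2}\ge\frac\alpha B+\frac{\theta}{B^2},\qquad\text{where }\theta=\tfrac32\alpha(1-\alpha)+\tfrac12\alpha^2.\tag{10}$$
Note that $\alpha-\alpha^2/2+\eta/4\le\theta\le1$. After Stage 1 we have $Q\le e^{-\alpha(1-\epsilon)}$.

*Stage 2.* Let $\Delta\ge0$ be the smallest number such that every $w$-move of this stage gains at least $\mu_0w-\Delta$. A move with gain $d$ increases $-\ln Q$ by at least
$$d/Q\ge d\,e^{\alpha(1-\epsilon)}\ge\frac{\alpha w}{B}-\frac{\epsilon H}{B}-3\Delta.\tag{11}$$

*Stage 3.* In one iteration, let $\boldsymbol y'$ be the join of $\boldsymbol y$ with all the trial bundles. They contain at most $MH$ blocks, each of size at most $u$. By Eqs. (3) and (9),
$$\sum_i\mathbb E\sigma_i(\boldsymbol y')\ge\alpha Q-MHv-O(k^{-2}).\tag{12}$$
Now let
$$s=\sum_{\boldsymbol o_i\in R}\mathbb E\sigma_i(\boldsymbol y'),\qquad\mu=\frac{\alpha Q-2MHv+L\Delta-s}{B}\ge\mu_0-O(k^{-2}).$$
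We claim that some small bulk block has $\mathbb E\sigma_i(\boldsymbol y')\ge\mu w_i$.

Otherwise, by fact (b), all bulk blocks have $\mathbb E\sigma_i(\boldsymbol y')\le\mu w_i$. If $\Delta>0$, some $w$-move of Stage 2 gained exactly $\mu_0w-\Delta$. Its size $w$ is frequent, so at least $L$ bulk blocks of size $w$ were candidates for that move. By Eq. (3), each of them satisfies
$$\mathbb E\sigma_i(\boldsymbol y')\le\mu_0w-\Delta\le\mu w-\Delta+O(k^{-2}).$$
Whether or not $\Delta>0$, we obtain
$$\sum_i\mathbb E\sigma_i(\boldsymbol y')\le s+\mu B-L\Delta+O(k^{-2})=\alpha Q-2MHv+O(k^{-2}).$$
As $v\ge1/k$, this contradicts Eq. (12), and the claim holds.

For the block $\boldsymbol o_i$ given by the claim, Eq. (3) shows that every move of the $w_i$-bundle gains at least $\mu w_i$. The best bundle therefore gains at least $M\mu$. The $M$ columns passed contribute at least $Ms/B$ by fact (a). Since $1/4\le Q\le1$, the iteration increases $-\ln Q$ by at least
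$$\frac MB\,(\alpha-8MHv+L\Delta).\tag{13}$$

Summing Eqs. (10), (11) and (13) over the run gives
$$-\ln Q\ge\alpha+\frac{(1-\epsilon)\theta}{B}-\frac{\epsilon MH}{B}-8\epsilon MHv+\Big(\frac{\epsilon L}{2}-3M\Big)\Delta.$$
The coefficient of $\Delta$ is zero, and $v<1/(\delta B)$. Consequently,
$$-\ln Q\ge\alpha+\frac{\theta-10\epsilon MH/\delta}{B}\ge\alpha+\frac{\alpha-\alpha^2/2+\eta/8}{k}.$$
By Eq. (2), this contradicts $Q>1-\rho_k(\alpha)$. So $\mathbb Ef(\boldsymbol y)\ge\rho_k(\alpha)$ at the end, and some outcome is at least this good. □

**Theorem 1.** *Fix $\eta\in(0,1/2]$, and suppose that $\alpha_f\ge\alpha$ for some $\alpha\in[\eta,1-\eta]$. For $k\ge2$, TAMS uses $nk^{O_\eta(1)}$ evaluations and returns a feasible multiset $\boldsymbol x$. With probability at least $3/4$,*
$$f(\boldsymbol x)\ge\big(1-e^{-\alpha}+3\delta/k\big)\cdot OPT,$$
*and, if $k\ge k_0(\eta)$, also*
$$f(\boldsymbol x)\ge\Big(1-\Big(\frac{k-1}{k-1+\alpha}\Big)^k\Big)\cdot OPT.$$

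*Proof.* The evaluations were counted after Algorithm 3. The solutions recorded by Table are feasible by Lemma 2, and the others are feasible by construction.

Step 2 tries a value $\alpha'\ge\eta$ with $\alpha-\delta/k\le\alpha'\le\alpha$. By Lemma 3 and Eq. (4), with probability at least $3/4$,
$$f(\boldsymbol x)\ge1-e^{-\alpha'}+4\delta v\ge1-e^{-\alpha}+3\delta v.$$
This proves the first bound. If $v\ge1/(\delta k)$, it also proves the second, by Eq. (2). If $v<1/(\delta k)$ and $u\ge2$, the second bound is Lemma 4.

For $u=1$, the standard greedy argument applies. Let $d$ be the gain of a greedy step taken at $\boldsymbol y$ in Step 1. By Eq. (3), $\alpha(1-f(\boldsymbol y))\le(\alpha+k-1)d$. Each of the $k$ steps thus multiplies $1-f(\boldsymbol y)$ by at most $(k-1)/(k-1+\alpha)$. □

### Tightness of Approximation Guarantee

**Theorem 2.** *Let $\alpha,\zeta\in(0,1]$ and $n\ge k\ge2$. Suppose that an algorithm makes at most $N$ evaluations and, on every instance with $\beta_f\ge\alpha$, reaches $(\rho_k(\alpha)+\zeta)\cdot OPT$ with probability at least $1/2$. Then $N+1\ge\zeta^2n^2/(4k^4)$.*

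*Proof.* Let $\boldsymbol c=\mathbf 1$, and let $O$ be a uniformly random set of $k$ items. Put $r=(k-1)/(k-1+\alpha)$, $h(0)=1$, and $h(i)=(k-i)/(k-1+\alpha)$ for $i\in[k]$. If the support of $\boldsymbol x$ has $i$ items in $O$ and $j$ items outside $O$, let
$$f(\boldsymbol x)=\min\Big\{1,\;1-r^jh(i)+\frac{\zeta(i+j)}{2k}\Big\}.$$
This function is monotone, with $f(\mathbf 0)=0$ and $OPT=1$.

We check that $\beta_f\ge\alpha$. Consider first $1-r^jh(i)$. A further copy of an item gains nothing. A new item outside $O$ gains $(1-r)r^jh(i)$, which is nonincreasing in $i$ and $j$. A new item in $O$ gains $\alpha r^j/(k-1+\alpha)$ if $i=0$, and $r^j/(k-1+\alpha)$ otherwise. So this function has DR-submodularity ratio at least $\alpha$, and adding the linear term preserves this. Truncating a monotone function $G$ at 1 replaces a gain $d$ at $\boldsymbol x$ by $\min\{d,(1-G(\boldsymbol x))^+\}$. The second argument is nonincreasing in $\boldsymbol x$, so the property is again preserved.

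Let $s=i+j$ and $f_0(\boldsymbol x)=\min\{1,1-r^s+\zeta s/(2k)\}$, which does not depend on $O$. Call $\boldsymbol x$ *revealing* if $s<2k/\zeta$ and $i\ge2$. At all other points, $f=f_0$. A fixed point is revealing with probability at most
$$\tfrac12(2k/\zeta)^2(k/n)^2=2k^4/(\zeta n)^2.$$

Fix the random bits of the algorithm, run it on $f_0$, and count its output as one more query. If no query is revealing, the algorithm behaves identically on $f$, and its output has value at most $\rho_k(\alpha)+\zeta/2$. Averaged over $O$ and the random bits, its success probability is thus at most $2(N+1)k^4/(\zeta n)^2$. This must be at least $1/2$. □

### Applications of Approximation Guarantee

**Remark 1.** *If $\eta\le\alpha_f\le1-\eta$, we may take $\alpha=\alpha_f$ in Theorem 1. The guarantee then strictly exceeds both terms of Eq. (1) for every $k\ge2$. For example, if $\alpha_f=1/2$ and $\beta_f=0$, it rises from less than $0.099$ to more than $0.393$. If $\alpha_f=1$, the theorem gives only the guarantee for $\alpha=1-\eta$.*

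**Remark 2.** *Let $F$ be a normalized monotone set function with submodularity ratio at least $\alpha\in[\eta,1-\eta]$ in the sense of Definition 2, and let the items have positive integer costs $c_i$. The function $f(\boldsymbol x)=F(\{i:x_i\ge c_i\})$ has $\alpha_f\ge\alpha$, although $\beta_f$ may be zero. Theorem 1 therefore applies to maximizing $F$ under a knapsack constraint with budget $k$.*

## Conclusion

For every fixed $\alpha\in(0,1)$ and all sufficiently large budgets, $\rho_k(\alpha)$ is the best ratio for multiset selection with $\alpha_f\ge\alpha$ when the number of evaluations is linear in $n$ and polynomial in $k$. The DR-submodularity ratio plays no role in this optimum.

The result is theoretical. The degree of the polynomial and the threshold $k_0$ are very large, and POMS depends far more mildly on $k$. We leave open whether the same ratio can be reached with $O(c_{\max}k^2n)$ evaluations. Our proofs also do not determine the exact ratio for small $k$ or for $\alpha=1$.
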